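\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\title{Continuous Solutions of the Master Equation and Uniqueness of Equilibria for Mean Field Games with Nondegenerate Jump Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the master equation of mean field games with idiosyncratic jump diffusion on the torus, on an arbitrary time horizon and without monotonicity or potential structure. The coefficients are smooth and bounded, depend nonlocally on the distribution, and may depend on the value. The diffusion is uniformly elliptic, and the jumps have finite intensity and do not concentrate Lebesgue measure. We define viscosity solutions, $C^2$ in the state and merely continuous in time and measure, by means of test functions that may depend on the unknown. We prove that there is at most one such solution. It exists if and only if the equilibrium is unique from every initial time and distribution, and it is then given by a Feynman--Kac formula. More generally, for any rule that selects equilibrium values, every rejected equilibrium meets the closure of the set where the rule is discontinuous. For an open dense set of initial distributions, the number of equilibria is finite and odd, and each of them lies on a local classical solution. Examples show that the continuous solution can outlive the Lipschitz one, and that the main theorem can fail with a degenerate diffusion or with common jumps.
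\end{abstract}

\section{Introduction}

The subject of this paper is the solvability, for an arbitrary horizon $T$, of the master equation
\begin{equation}\label{ME}
\begin{split}
&\partial_tV+\cL^{t,\mu,V}V+f(t,x,\mu,V,\sigma^\intercal\partial_xV)
+\int_{\T^d}\cL^{t,\mu,V}\Big[\frac{\delta V}{\delta\mu}(t,x,\mu,\cdot)\Big](x')\,\mu(dx')=0,\\
&V(T,x,\mu)=g(x,\mu),\qquad (t,x,\mu)\in[0,T]\times\T^d\times\cP(\T^d).
\end{split}
\end{equation}
In the superscript, $V$ stands for $V(t,\cdot,\mu)$. For a function $u$ on the torus,
\begin{equation}\label{gen}
\cL^{t,\mu,u}\varphi(x):=\frac12\sigma\sigma^\intercal:\partial_x^2\varphi(x)+b\cdot\partial_x\varphi(x)+\int_E\big(\varphi(x+h(\theta))-\varphi(x)\big)\nu(d\theta),
\end{equation}
where $\sigma,h$ are evaluated at $(t,x,\mu,u(x))$ and $b$ at $(t,x,\mu,u(x),\sigma^\intercal\partial_xu(x))$. This class contains the master equations of mean field games (MFGs) in which each player controls the drift of a jump diffusion.

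MFGs go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. For small $T$, master equations have classical solutions; see \cite{CCD} and, for recent general results, \cite{MZZ}. Liu and Zhang \cite{LZ} treated \eqref{ME} on $\R^d$ in this regime, through a McKean--Vlasov forward-backward stochastic differential equation (MV-FBSDE) with jumps. Their remark on large $T$ takes unique solvability of that system and a Lipschitz bound on the value as hypotheses.

For large $T$, the existing theory relies on structure. Monotonicity conditions give classical solutions \cite{CDLL,GMMZ}, also for L\'evy noise \cite{JR}, and global solutions of MV-FBSDEs with jumps \cite{FG}. They also give uniqueness for several kinds of nonsmooth solution \cite{B,CS1,MZ,LLMW}. Potential games have a theory of their own \cite{CD}. In the absence of structure, the closest result is that of Bertucci, Lasry and Lions \cite{BLL}: a Lipschitz solution exists and is unique until its Lipschitz constant blows up. As they point out, a general notion of weak solution has been missing. The usual theory of viscosity solutions does not apply, since there is no comparison principle.

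It is commonly expected that the master equation develops discontinuities exactly when the game acquires several equilibria. One direction is easy: if equilibria are unique, their value is continuous by compactness. The converse follows from Gronwall's lemma when the solution is Lipschitz in $\mu$. For a merely continuous solution that argument gives nothing. A second equilibrium might separate from the solution as in Peano's example, or two continuous solutions might cross.

We show that neither can happen. We work on the torus, without common noise, with smooth bounded coefficients that depend nonlocally on $\mu$ (Assumption \ref{A1}). We also require a uniformly elliptic diffusion and finite-intensity jumps that do not concentrate Lebesgue measure (Assumption \ref{A2}). Under these assumptions we prove the following for every $T$.
\begin{enumerate}
\item Equation \eqref{ME} has at most one continuous viscosity solution in the sense of Definition \ref{Dvisc}. It has one if and only if the equilibrium is unique from every $(t,\mu)$, and this solution is the decoupling field of the MV-FBSDE (Theorem \ref{Tmain}).
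\item The obstruction does not depend on the notion of solution. Select the value of one equilibrium at each $(t,\mu)$, in any way. Then every other equilibrium meets the closure of the discontinuity set of the selection (Theorem \ref{Trigid} and Corollary \ref{Cshock}). No equation and no time consistency are assumed of the selection.
\item At each time $t<T$, for an open dense set of $\mu$, there is a finite odd number of equilibria, and their values are local classical solutions (Theorem \ref{Tgeneric}). In particular, a continuous viscosity solution is classical on an open dense set.
\end{enumerate}

The difficulty is at an equilibrium whose linearization is singular. We prove that the cokernel of the linearization is always filled by finitely many perturbations of the initial distribution. This is a unique continuation property of the adjoint equation. Over these perturbations, the nearby equilibria are described by as many coordinates as there are parameters. A continuous selection is therefore an injective map between Euclidean spaces of equal dimension. By Brouwer's invariance of domain, it leaves no room for another equilibrium.

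Several ingredients come from earlier work. The weighted estimate is that of Lions and Malgrange \cite{LM}. Briani and Cardaliaguet \cite{BC} used their method for potential MFGs, and Proposition \ref{Pvalue} extends a uniqueness result of that paper. Cardaliaguet and Souganidis \cite{CS2} proved smoothness on an open dense set for mean field control. Counting equilibria by Sard's theorem goes back to Debreu \cite{De}; see \cite{BN} for generic first order MFGs. Our definition of solution expresses the viability of a graph \cite{CLSW}, a viewpoint used for first order MFGs by Averboukh \cite{Av}. For scalar balance laws, the relation between continuous solutions and characteristics is due to Dafermos \cite{Da}.

Section 2 fixes notation and recalls the parabolic estimates that we use. Section 3 states the assumptions and solves the MV-FBSDE on any time interval. Section 4 proves unique continuation, and Section 5 applies it to the set of equilibria. Section 6 treats the master equation and gives three examples.

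\section{Preliminary}

\subsection{Notations}

Let $\T^d=(\R/2\pi\mathbb Z)^d$, and let $\cP=\cP(\T^d)$ be the compact space of probability measures with the weak topology. We write $|\cdot|_k$ for the norm of $C^k=C^k(\T^d)$, $\|\cdot\|_k$ for the norm of the Sobolev space $H^k$, and $\langle\cdot,\cdot\rangle$ for the pairing of distributions and functions. Set
\[
k_0:=d+3,\qquad k_1:=2d+10,\qquad \|\cdot\|_*:=\|\cdot\|_{-k_1}.
\]
The embeddings $H^{k_0}\subset C^2$ and $H^{k_1}\subset C^{k_0+6}$ are compact. Both $\|\cdot\|_{-k_0}$ and $\|\cdot\|_*$ induce the weak topology on $\cP$. If a function is differentiable on $H^{-k_0}$, its linear derivative $\delta/\delta\mu$ is its Fr\'echet derivative, regarded as an element of $H^{k_0}$. We denote by $\mathcal D_0$ the space of smooth functions with integral zero. Time is often a subscript, and $V(t,\mu)$ means $V(t,\cdot,\mu)$.

The filtered probability space carries a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ with finite intensity $\nu$ on $E$. The compensated measure is $\tilde N$. The initial $\sigma$-field supports random variables of every law in $\cP$.

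\subsection{Parabolic estimates}

Let $\mathcal A_s=a_s:\partial_x^2+b_s\cdot\partial_x$ have bounded measurable coefficients, with $a_s\ge cI$ for some $c>0$. On a bounded interval $[t,r]$, consider
\[
\partial_sv+\mathcal A_sv+q_s=0,\qquad v_r=\varphi\in C^2.
\]
Fix $p>d+2$, so that the parabolic Sobolev space $W^{1,2}_p$ embeds compactly in $C([t,r];C^1)$. We use four classical facts.
\begin{itemize}
\item[(P1)] A solution in $W^{1,2}_p$ satisfies a H\"older estimate that depends only on $c$, $|\varphi|_2$ and the supremum norms of $a,b,q$ \cite{KS}.
\item[(P2)] If $a_s$ has a modulus of continuity in $x$ that is uniform in $s$, and $q\in L^p$, there is a unique solution in $W^{1,2}_p$. Its norm is at most $C(|\varphi|_2+\|q\|_{L^p})$, where $C$ also depends on the modulus \cite[Chapter 5]{K}.
\item[(P3)] Suppose that $a,b,q,\varphi$ are continuous with bounded $x$-derivatives of all orders. Then so is the solution, and for every $k\ge0$,
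\[
|v_s|_k\le C_k\Big(|\varphi|_k+\int_s^r|q_{s'}|_k\,ds'\Big).
\]
See \cite[Section 3.2]{SV} and Duhamel's formula.
\item[(P4)] For coefficients as in (P3), the transition density of $\mathcal A$ over a time at least $\varepsilon$ is bounded below by a constant $c_\varepsilon>0$ \cite{Ar}.
\end{itemize}
Statement (P3), with uniqueness, remains true if one adds to $\mathcal A_s$ an operator $v\mapsto\gamma_sv+\int_Ev(\cdot+h_s(\cdot,\theta))\nu(d\theta)$, where $\gamma,h$ have the same regularity uniformly in $\theta$. Indeed, this operator is bounded on every $C^k$, so Picard iteration in Duhamel's formula applies.

\subsection{Mean field games with jump diffusion}

If the players control their drift and the Hamiltonian is $\mathcal H(t,x,\mu,p)$, the master equation is \eqref{ME} with
\[
b=\partial_p\mathcal H,\qquad f=\mathcal H-p\cdot\partial_p\mathcal H,\qquad z=\sigma^\intercal p;
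\]
see \cite[Section 2.4]{LZ}. We keep the language of games for general coefficients. Put
\[
F(t,\mu,u):=\cL^{t,\mu,u}u+f(t,\cdot,\mu,u,\sigma^\intercal\partial_xu).
\]

\begin{definition}\label{Deq}
An equilibrium from $(t,\mu)\in[0,T]\times\cP$ is a pair $(u,m)\in C([t,T];C^2\times\cP)$ such that, for all $s\in[t,T]$ and all smooth $\varphi$,
\begin{align}
u_s&=g(\cdot,m_T)+\int_s^TF(r,m_r,u_r)\,dr,\label{HJ}\\
\langle m_s,\varphi\rangle&=\langle\mu,\varphi\rangle+\int_t^s\langle m_r,\cL^{r,m_r,u_r}\varphi\rangle\,dr.\label{FP}
\end{align}
Its value is the function $u_t$. A selection on $\mathcal O\subset[0,T]\times\cP$ is a map $V$ that assigns to each $(t,\mu)\in\mathcal O$ the value of some equilibrium from $(t,\mu)$.
\end{definition}

The restriction of an equilibrium to $[s,T]$ is an equilibrium from $(s,m_s)$. Values will be bounded in $C^3$ by Lemma \ref{LHJ}. Hence a selection is continuous with values in $C^2$ as soon as $V(\cdot,x,\cdot)$ is continuous for each $x$.

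\section{MV-FBSDEs on an arbitrary time duration}

The system associated with \eqref{ME} in \cite{LZ} is
\begin{equation}\label{FB}
\left\{\begin{aligned}
X_s&=\xi+\int_t^sb(r,X_r,m_r,Y_r,Z_r)dr+\int_t^s\sigma(r,X_r,m_r,Y_r)dW_r\\
&\qquad+\int_t^s\!\int_Eh(r,X_{r-},m_r,Y_{r-},\theta)N(dr,d\theta),\\
Y_s&=g(X_T,m_T)+\int_s^Tf(r,X_r,m_r,Y_r,Z_r)dr-\int_s^TZ_r\cdot dW_r-\int_s^T\!\int_EH_r(\theta)\tilde N(dr,d\theta),
\end{aligned}\right.
\end{equation}
where $m_r$ is the law of $X_r$ on $\T^d$ and $\xi$ has law $\mu$. Solutions are adapted and square integrable. Given a solution, we write $Y^{t,x,\mu}$ for the backward component of the same equations started from $x$, with the flow $m$ held fixed.

\subsection{Assumptions}

\begin{assumption}\label{A1}
The coefficients $b,\sigma,h,f,g$ are defined for $t\in\R$, $x\in\T^d$, $\mu\in H^{-k_1}$, $y\in\R$ and $z\in\R^d$, and $h$ is measurable in $\theta$. They are bounded, and uniformly Lipschitz in $(y,z)$. They are $C^\infty$ in $(t,x,\mu,y,z)$, and each derivative is bounded on bounded sets, uniformly in $\theta$.
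\end{assumption}

Only the values on $\cP$ enter the results. The assumption covers, for instance, smooth dependence on finitely many smooth moments of $\mu$, or on its convolution with a smooth kernel.

\begin{assumption}\label{A2}
(1) There is $c>0$ such that $a:=\frac12\sigma\sigma^\intercal\ge cI$.\\
(2) We have $\nu(E)<\infty$. For each $R$ there is $C_R$ such that, for $t\in[0,T]$, $\mu\in\cP$, $|u|_1\le R$ and Borel $\varphi\ge0$,
\[
\int_{\T^d}\int_E\varphi\big(x+h(t,x,\mu,u(x),\theta)\big)\nu(d\theta)dx\le C_R\int_{\T^d}\varphi(x)dx.
\]
\end{assumption}

The inequality in (2) holds if $h$ is independent of $y$ and $x\mapsto x+h$ is a diffeomorphism with Jacobian uniformly bounded below. This includes the case without jumps. It also holds, with arbitrary dependence on $y$, if the image of $\nu$ under $\theta\mapsto h$ has a uniformly bounded density. Both assumptions are in force from now on, except where the contrary is stated.

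\subsection{Existence and compactness of equilibria}

\begin{lemma}\label{LHJ}
Let $t\in[-1,T]$, and let $m,m'$ range over a bounded subset of $C([t,T];H^{-k_1})$.\\
(1) Equation \eqref{HJ} has a unique solution $u=u^m\in C([t,T];C^2)$, and $|u_s|_k\le C_k$ for every $k$.\\
(2) Put $u'=u^{m'}$, $v=u'-u$, $\rho=m'-m$, $\cL_s=\cL^{s,m_s,u_s}$ and $\cL'_s=\cL^{s,m'_s,u'_s}$. Then
\begin{gather}
|(\cL'_s-\cL_s)\varphi|_k\le C_k\big(\|\rho_s\|_*+|v_s|_{k+1}\big)|\varphi|_{k+2},\label{dL}\\
\partial_sv+\cL'_sv+\beta_s\cdot\partial_xv+\gamma_sv+q_s=0,\label{dHJ}
\end{gather}
where $|\beta_s|_k+|\gamma_s|_k\le C_k$ and $|q_s|_k\le C_k\|\rho_s\|_*$. Moreover,
\begin{equation}\label{du}
|v_s|_k\le C_k\Big(\|\rho_T\|_*+\int_s^T\|\rho_r\|_*dr\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $w\in C([t,T];C^1)$, let $\mathcal Tw$ be the solution of
\[
\partial_su+a:\partial_x^2u+b\cdot\partial_xu+\int_E\big(w(\cdot+h)-w\big)d\nu+f=0,\qquad u_T=g(\cdot,m_T),
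\]
with all coefficients evaluated at $w$. By (P2), $\mathcal T$ is continuous and compact. Suppose that $u=\tau\mathcal Tu$ with $\tau\in[0,1]$. Then $u\in W^{1,2}_p$ solves \eqref{HJ} with $\nu,f,g$ multiplied by $\tau$.

Such a function is smooth in $x$. Indeed, suppose that its $x$-derivatives of order less than $k$ lie in $W^{1,2}_p$. Those of order $k$ are then bounded, and those of order $k+1$ lie in $L^p$. Differentiating $k$ times gives an equation with the same principal part. Its source is affine in the derivatives of order $k+1$, with bounded coefficients. So (P2), applied to difference quotients, completes the induction.

The jump term is nonpositive at a spatial maximum, so the maximum principle bounds $u$ in terms of $f$ and $g$. The jump term is therefore bounded, and (P1) gives a H\"older bound. This fixes the modulus of continuity of $a(s,\cdot,m_s,u_s)$. Now (P2) and the induction above give uniform bounds in every $C^k$. The Leray--Schauder theorem yields a solution. The same bounds hold for every solution in $C([t,T];C^2)$.

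Estimate \eqref{dL} follows from the mean value formula for the coefficients. The difference of the nonlinearities in \eqref{HJ} is the sum of $\cL'_sv$, $(\cL'_s-\cL_s)u$ and the difference of the two values of $f$. The mean value formula in $(\mu,y,\partial_xu)$, applied to the coefficients in the last two terms, gives \eqref{dHJ}. Then (P3) gives \eqref{du}, and the case $m'=m$ gives uniqueness.
\end{proof}

Let $P_{s,r}$, $s\le r$, be the transition operators of $\cL_s$. Thus $s\mapsto P_{s,r}\varphi$ solves $\partial_sv+\cL_sv=0$ with $v_r=\varphi$. They are positive, preserve constants, and are bounded on every $C^k$ by (P3). They satisfy $\partial_rP_{s,r}=P_{s,r}\cL_r$ and
\begin{equation}\label{Duh}
P'_{t,r}-P_{t,r}=\int_t^rP'_{t,s}(\cL'_s-\cL_s)P_{s,r}\,ds.
\end{equation}
For $t<T$, we identify $C([t,T];H^{-k_1})$ with $\M:=C([0,1];H^{-k_1})$ by an affine change of time. For $\mu\in H^{-k_0}$, define $\Psi(t,\mu,m)\in\M$ by
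\[
\langle\Psi(t,\mu,m)_r,\varphi\rangle:=\langle\mu,P_{t,r}\varphi\rangle.
\]
This map is linear in $\mu$. If $\mu\in\cP$, it is the only $\cP$-valued solution of the linear Fokker--Planck equation with generator $\cL_s$, as one sees by testing with $P_{s,r}\varphi$. Hence the equilibria from $(t,\mu)$ are exactly the pairs $(u^m,m)$ with $m=\Psi(t,\mu,m)$. We identify an equilibrium with its flow $m\in\M$.

\begin{lemma}\label{LPsi}
The map $\Psi:(-1,T)\times H^{-k_0}\times\M\to\M$ is $C^1$ and sends bounded sets to relatively compact sets. The map $(t,m)\mapsto u^m_t\in C^2$ is $C^1$. At an equilibrium, the operator $K:=D_m\Psi(t,\mu,m)$ is compact and has the form
\begin{equation}\label{K}
\langle(K\rho)_r,\varphi\rangle=\int_t^r\langle m_s,\dot\cL_s[\rho]P_{s,r}\varphi\rangle ds,
\end{equation}
where $\dot\cL_s[\rho]$ annihilates constants and
\begin{equation}\label{Ldot}
|\dot\cL_s[\rho]\varphi|_0\le C|\varphi|_2\Big(\|\rho_s\|_*+\|\rho_T\|_*+\int_s^T\|\rho_r\|_*dr\Big).
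\end{equation}
\end{lemma}

\begin{proof}
On bounded sets, $\Psi_r$ is bounded in $(C^{k_0})'$ and uniformly Lipschitz in $r$ with values in $(C^{k_0+2})'$. Relative compactness follows from the Arzel\`a--Ascoli theorem.

After the change of time, \eqref{HJ} reads
\[
\partial_ru+(T-t)F\big(t+r(T-t),m_r,u_r\big)=0,\qquad r\in[0,1].
\]
Thus $t$ is a smooth parameter in the coefficients. Give $(t,m)$ an increment of norm $\varepsilon$, and mark the perturbed objects by primes. All estimates below are locally uniform in $(t,m)$.

The proof of \eqref{du} gives $u'-u=O(\varepsilon)$ in every $C([0,1];C^k)$. Let $\dot u$ solve the formally linearized equation, which is covered by (P3). By Taylor's formula, $u'-u-\dot u$ solves an equation with the same linear operator, whose source and terminal value are $O(\varepsilon^2)$ in every $C^k$. The Taylor remainder uses two extra derivatives, which is harmless because $k$ is arbitrary. So $u'-u-\dot u=O(\varepsilon^2)$ in every $C([0,1];C^k)$.

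It follows that $\cL'=\cL+\dot\cL+O(\varepsilon^2)$ as operators from $C^{k+2}$ to $C^k$, with $\dot\cL$ linear in the increment. Using \eqref{Duh} twice, we obtain
\[
P'_{0,r}=P_{0,r}+\int_0^rP_{0,s}\dot\cL_sP_{s,r}ds+O(\varepsilon^2)
\quad\text{from }C^{k_0+4}\text{ to }C^{k_0}.
\]
Pair this with $\mu$. Then $\Psi$, like $u$, has a first order expansion with a locally uniform quadratic remainder, which implies that it is $C^1$. The derivative of a compact map is compact. At a fixed point the expansion gives \eqref{K}. Finally, \eqref{Ldot} is the infinitesimal form of \eqref{dL} and \eqref{du}.
\end{proof}

For two equilibria from the same $(t,\mu)$, formulas \eqref{Duh} and \eqref{dL} give $\|\rho_r\|_*\le C\int_t^r(\|\rho_s\|_*+|v_s|_1)ds$. By Gronwall's lemma,
\begin{equation}\label{dm}
\|m'_r-m_r\|_*\le C\int_t^r|u'_s-u_s|_1\,ds.
\end{equation}

\begin{proposition}\label{Pex}
(1) There is an equilibrium from every $(t,\mu)$. There is $\delta_0>0$ such that it is unique whenever $T-t\le\delta_0$.\\
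(2) Let $(t_i,\mu_i)\to(t,\mu)$ with $t<T$. Any sequence of equilibria from $(t_i,\mu_i)$ has a subsequence that converges in $\M$ to an equilibrium from $(t,\mu)$, and its values converge in $C^2$. Also, every equilibrium satisfies $|u_t-g(\cdot,\mu)|_2\le C(T-t)$.\\
(3) Solutions of \eqref{FB} correspond bijectively to equilibria from $(t,\mu)$ through $Y_s=u_s(X_s)$. For each of them, $Y_t^{t,x,\mu}=u_t(x)$.\\
(4) Every equilibrium from $(t,\mu)$ satisfies $m_s\ge c_\varepsilon\,dx$ for $s\ge t+\varepsilon$, with $c_\varepsilon>0$.
\end{proposition}

\begin{proof}
Schauder's theorem in $C([0,1];\cP)$ gives existence. Together, \eqref{dm} and \eqref{du} give $\|m'-m\|_\M\le C(T-t)\|m'-m\|_\M$, which proves (1). The first part of (2) follows from Lemma \ref{LPsi}. The second holds because $u$ and $m$ are uniformly Lipschitz in time, with values in $C^2$ and $H^{-k_1}$.

Given an equilibrium, solve the forward equation in \eqref{FB} with $Y=u(X)$ and $Z=\sigma^\intercal\partial_xu(X)$. Its coefficients are Lipschitz, and its law is $\Psi(t,\mu,m)=m$. It\^o's formula gives the backward equation, with $H_s(\theta)=u_s(X_{s-}+h)-u_s(X_{s-})$.

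Conversely, take a solution of \eqref{FB}. Its flow $m$ is continuous. Put $u=u^m$ and
\[
\Delta Y_s=Y_s-u_s(X_s),\qquad \Delta Z_s=Z_s-\sigma(s,X_s,m_s,Y_s)^\intercal\partial_xu_s(X_s).
\]
By It\^o's formula, $\Delta Y$ has terminal value zero, Brownian integrand $\Delta Z$, and drift bounded by $C(|\Delta Y|+|\Delta Z|)$. It\^o's formula for $|\Delta Y|^2$ and Gronwall's lemma give $\Delta Y=\Delta Z=0$. Hence $m$ solves \eqref{FP}, and the solution is the one constructed above. The same computation applies to the equations started from $x$. This proves (3).

The event that $N$ has no point in $(t,s]$ has probability at least $e^{-T\nu(E)}$ and is independent of $(\xi,W)$. On this event, $X$ agrees with a diffusion covered by (P4). This proves (4).
\end{proof}

\section{Unique continuation}

Along an equilibrium, $a_s(x):=a(s,x,m_s,u_s(x))$ is Lipschitz in $s$ and has bounded $x$-derivatives of all orders. The jump part of $\cL_s$ is bounded on every $H^k$, $k\ge0$, by the chain rule, the Cauchy--Schwarz inequality and Assumption \ref{A2}(2). Consequently,
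\begin{equation}\label{low}
\|\cL_s\varphi-a_s:\partial_x^2\varphi\|_{k_0}\le C\|\varphi\|_{k_0+1}.
\end{equation}
This is the only use of the inequality in Assumption \ref{A2}(2). The next lemma is the estimate of \cite{LM}, with a memory term added.

\begin{lemma}\label{LUC}
Let $a_s$ be as above, and let $v:[t,T]\to H^{k_0+2}$ be Lipschitz with $v_t=0$. Suppose that, for almost every $s$,
\begin{equation}\label{ineq}
\|\partial_sv_s+a_s:\partial_x^2v_s\|_{k_0}\le C\Big(\|v_s\|_{k_0+1}+\int_t^s\|v_r\|_{k_0+1}dr\Big).
\end{equation}
Then $v=0$.
\end{lemma}

\begin{proof}
It suffices to show that $v$ vanishes on some interval $[t,t+\delta/2]$. Indeed, the hypothesis persists when $t$ is replaced by the last time up to which $v$ vanishes. Translate time so that $t=0$.

Let $\mathbf v$ be the vector of all $x$-derivatives of $v$ of order at most $k_0$, and put $A_s=-\operatorname{div}(a_s\partial_x\,\cdot)$. The commutators involve at most $k_0+1$ derivatives of $v$, so
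\begin{equation}\label{ineq0}
\|\partial_s\mathbf v_s-A_s\mathbf v_s\|_0\le C\Big(\|\mathbf v_s\|_1+\int_0^s\|\mathbf v_r\|_1dr\Big).
\end{equation}
Take $\delta\le\min(1,T)$ and $\Lambda\ge\delta^{-2}$. Let $\chi$ be a smooth function of time with $\chi=1$ on $[0,\delta/2]$ and $\chi(\delta)=0$. Set
\[
\phi(s)=\frac\Lambda2(\delta-s)^2,\qquad w=e^\phi\chi\mathbf v,\qquad B_s=A_s-\Lambda(\delta-s).
\]
Then $e^\phi(\partial_s-A_s)(\chi\mathbf v)=\partial_sw-B_sw$. The operator $B_s$ is symmetric, and $w_0=w_\delta=0$. Expanding the square and integrating the cross term by parts in time gives
\[
I:=\int_0^\delta\|\partial_sw-B_sw\|_0^2ds\ge\int_0^\delta\Big(\|B_sw\|_0^2+\Lambda\|w\|_0^2-C\|\partial_xw\|_0^2\Big)ds,
\]
where the last term comes from $\partial_sa$. By ellipticity,
\[
c\|\partial_xw\|_0^2\le\langle B_sw,w\rangle+\Lambda\delta\|w\|_0^2\le2\delta\big(\|B_sw\|_0^2+\Lambda\|w\|_0^2\big).
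\]
For small $\delta$ we deduce that $\int_0^\delta\|w\|_1^2ds\le C\delta I$, with $C$ independent of $\delta$ and $\Lambda$.

Since $\phi$ decreases, the memory term satisfies $e^{\phi(s)}\int_0^s\|\mathbf v_r\|_1dr\le\int_0^s\|w_r\|_1dr$ for $s\le\delta/2$. Hence \eqref{ineq0} gives
\[
I\le C\int_0^{\delta/2}\|w\|_1^2ds+C'e^{2\phi(\delta/2)},
\]
where $C'$ depends on $v$ and $\delta$ but not on $\Lambda$. Fix $\delta$ small enough to absorb the integral. Then
\[
\int_0^{\delta/2}e^{2\phi(s)-2\phi(\delta/2)}\|\mathbf v_s\|_1^2\,ds
\]
stays bounded as $\Lambda\to\infty$. Therefore $\mathbf v=0$ on $[0,\delta/2]$.
\end{proof}

\subsection{An equilibrium is determined by its value}

\begin{proposition}\label{Pvalue}
Two equilibria from $(t,\mu)$ with the same value coincide.
\end{proposition}

\begin{proof}
The difference $v=u'-u$ vanishes at time $t$. By \eqref{dHJ}, \eqref{low} and \eqref{dm}, it satisfies \eqref{ineq} with the diffusion matrix of $(u',m')$. Lemma \ref{LUC} gives $u'=u$, and \eqref{dm} gives $m'=m$.
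\end{proof}

\subsection{The derivative with respect to the initial distribution}

The operator $I-K$ is Fredholm of index zero, but it need not be invertible. We show that perturbations of the initial distribution always compensate for this.

\begin{proposition}\label{Ptrans}
Let $m$ be an equilibrium from $(t,\mu)$, with $t<T$. Then
\[
\operatorname{Range}(I-K)+\{\Psi(t,\eta,m):\eta\in\mathcal D_0\}=\M.
\]
\end{proposition}

\begin{proof}
The left-hand side contains a closed subspace of finite codimension, so it is closed. Let $\ell\in\M^*$ annihilate it. We must show that $\ell=0$.

By the Riesz representation theorem for Hilbert-valued functions,
\[
\ell(\rho)=\int_{[t,T]}\langle\rho_r,\psi_r\rangle\,\lambda(dr),
\]
where $\lambda$ is a finite nonnegative measure and $\psi$ is Borel with $\|\psi_r\|_{k_1}=1$. Define
\[
w_s:=\int_{[s,T]}P_{s,r}\psi_r\,\lambda(dr).
\]
This function is bounded in $C^{k_0+6}$. For $\eta\in\mathcal D_0$ we have $\langle\eta,w_t\rangle=\ell(\Psi(t,\eta,m))=0$, so $w_t$ is constant in $x$. Put $v_s=w_s-w_t$.

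We also have $\ell=\ell\circ K$. By \eqref{K} and Fubini's theorem, and because $\dot\cL_s[\rho]$ annihilates constants,
\begin{equation}\label{ell}
\ell(\rho)=\int_t^T\langle m_s,\dot\cL_s[\rho]v_s\rangle\,ds.
\end{equation}
Insert \eqref{Ldot} and exchange the order of integration. This gives
\[
|\ell(\rho)|\le C\int_t^T\|\rho_r\|_*\,\omega(r)\,dr+C\|\rho_T\|_*\int_t^T|v_s|_2ds,
\qquad\omega(r):=|v_r|_2+\int_t^r|v_s|_2ds.
\]
By density, the inequality extends to bounded Borel $\rho$. Take $\rho_r$ to be the unit vector dual to $\psi_r$ on a Borel subset of $[t,T)$, and zero elsewhere. We obtain
\[
\lambda(dr)\le C\omega(r)\,dr\quad\text{on }[t,T).
\]
Thus $\lambda$ has a bounded density there. Hence $v$ is Lipschitz with values in $C^{k_0+2}$, and
\[
\partial_sv+\cL_sv=-\frac{d\lambda}{ds}\,\psi_s,\qquad v_t=0.
\]
The right-hand side has $H^{k_0}$ norm at most $C\omega(s)$. By \eqref{low} and the embedding $H^{k_0+1}\subset C^2$, inequality \eqref{ineq} holds. Lemma \ref{LUC} gives $v=0$, and \eqref{ell} gives $\ell=0$.
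\end{proof}

\section{The set of equilibria}

For an equilibrium $m$ from $(t,\mu)$ and $s\in[t,T)$, let $m^s\in\M$ denote its restriction to $[s,T]$. The map $s\mapsto m^s$ is continuous.

\subsection{Continuous selections}

We use Brouwer's invariance of domain: a continuous injective map from an open subset of $\R^n$ into $\R^n$ has open image.

\begin{theorem}\label{Trigid}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $V$ be a continuous selection on a relatively open set $\mathcal O\subset[0,T]\times\cP$. Let $(u,m)$ be any equilibrium from $(t,\mu)$, and let $J\subset(t,T)$ be an interval such that $(s,m_s)\in\mathcal O$ for $s\in J$. If $u_s=V(s,m_s)$ for one $s\in J$, then this holds for all $s\in J$.
\end{theorem}

\begin{proof}
The set of $s\in J$ at which equality holds is closed in $J$. Let $s_0$ belong to it. We show that equality holds near $s_0$.

\emph{Step 1: the selected equilibrium varies continuously.} Let $(s,\mu')\in\mathcal O$ with $s<T$. By Proposition \ref{Pvalue}, exactly one equilibrium $M(s,\mu')\in\M$ from $(s,\mu')$ has the value $V(s,\mu')$. If $(s_i,\mu_i)\to(s,\mu')$, then $M(s_i,\mu_i)$ is relatively compact by Proposition \ref{Pex}(2). Each limit point is an equilibrium with value $V(s,\mu')$. So $M$ is continuous. Moreover, $M(s_0,m_{s_0})=m^{s_0}$.

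\emph{Step 2: coordinates for nearby equilibria.} Let $K=D_m\Psi(s_0,m_{s_0},m^{s_0})$ and $n=\dim\ker(I-K)$. The range of $I-K$ has codimension $n$. By Proposition \ref{Ptrans}, there are $\eta_1,\dots,\eta_n\in\mathcal D_0$ such that the flows $\Psi(s_0,\eta_j,m^{s_0})$ form a basis of a complement of this range. Write $\alpha\cdot\eta=\sum_j\alpha_j\eta_j$. Choose a bounded linear map $\pi:\M\to\R^n$ that is bijective on $\ker(I-K)$. Consider
\[
\mathcal G(s,\mu',\alpha,m'):=\big(s,\ \mu',\ m'-\Psi(s,\mu'+\alpha\cdot\eta,m'),\ \pi m'\big).
\]
At $(s_0,m_{s_0},0,m^{s_0})$, the derivative of its last two components in $(\alpha,m')$ is
\[
(\alpha,\rho)\longmapsto\big((I-K)\rho-\Psi(s_0,\alpha\cdot\eta,m^{s_0}),\ \pi\rho\big).
\]
This map is bijective by the choice of $\eta$ and $\pi$. By the inverse function theorem, $\mathcal G$ is injective on a neighborhood $\mathcal N$ of that point in $\R\times H^{-k_0}\times\R^n\times\M$.

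\emph{Step 3: the selection covers these coordinates.} Since $s_0>t$, Proposition \ref{Pex}(4) shows that $\mu_{s,\alpha}:=m_s+\alpha\cdot\eta$ is a probability measure for $(s,\alpha)$ in an open ball $Q\subset\R^{1+n}$ centered at $(s_0,0)$. Shrink $Q$ so that $(s,\mu_{s,\alpha})\in\mathcal O$ and both points
\[
\big(s,m_s,\alpha,M(s,\mu_{s,\alpha})\big),\qquad(s,m_s,0,m^s)
\]
lie in $\mathcal N$. Their images under $\mathcal G$ are
\[
\big(s,m_s,0,\pi M(s,\mu_{s,\alpha})\big),\qquad(s,m_s,0,\pi m^s).
\]
Since $\mathcal G$ is injective on $\mathcal N$, the continuous map
\[
\Theta:Q\to\R^{1+n},\qquad\Theta(s,\alpha):=\big(s,\pi M(s,\mu_{s,\alpha})\big),
\]
is injective. By invariance of domain, $\Theta(Q)$ is a neighborhood of $(s_0,\pi m^{s_0})$.

For each $s$ close to $s_0$, there is therefore $(s,\alpha)\in Q$ with $\pi M(s,\mu_{s,\alpha})=\pi m^s$. The two points of $\mathcal N$ displayed above then have the same image, so they are equal. Thus $\alpha=0$ and $m^s=M(s,m_s)$, which gives $u_s=V(s,m_s)$.
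\end{proof}

\begin{corollary}\label{Cshock}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $V$ be any selection on $[0,T]\times\cP$, and let $\Sigma$ be the closure of its set of discontinuity points. If an equilibrium from $(t,\mu)$ satisfies $(s,m_s)\notin\Sigma$ for all $s\in[t,T)$, then $u_s=V(s,m_s)$ on $[t,T]$. In particular, at most one equilibrium from $(t,\mu)$ avoids $\Sigma$.
\end{corollary}

\begin{proof}
Equality holds near $T$ by Proposition \ref{Pex}(1). Theorem \ref{Trigid}, applied on the complement of $\Sigma$, extends it to $(t,T]$. It holds at $t$ because $V$ is continuous at $(t,\mu)$. The last assertion follows from Proposition \ref{Pvalue}.
\end{proof}

\subsection{Generic initial distributions}

By a local classical solution we mean a function that satisfies the differential equation in \eqref{ME} pointwise on a relatively open subset of $[0,T)\times\cP$, with all the derivatives that appear there continuous.

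\begin{theorem}\label{Tgeneric}
Let Assumptions \ref{A1} and \ref{A2} hold. There is a relatively open set $\mathcal R\subset[0,T)\times\cP$ whose section at each time $t<T$ is dense in $\cP$, with the following property. Near each point of $\mathcal R$, the number of equilibria is a constant odd integer $j$, and their values are given by $j$ local classical solutions $V^1,\dots,V^j$.
\end{theorem}

\begin{proof}
Let $\mathcal R$ be the set of $(t,\mu)$ for which $I-K$ is invertible at every equilibrium. At such a point the equilibria are isolated and form a compact set, so there are finitely many. The implicit function theorem continues them to $C^1$ maps $M^1,\dots,M^j$, defined near $(t,\mu)$ in $\R\times H^{-k_0}$. By Proposition \ref{Pex}(2), these give all the equilibria from nearby points. In particular, $\mathcal R$ is open.

The compact map $\Psi(t,\mu,\cdot)$ has bounded range, since it takes values in $C([0,1];\cP)$. So $I-\Psi(t,\mu,\cdot)$ has Leray--Schauder degree one on a large ball. Each of its zeros has index $\pm1$, and therefore $j$ is odd.

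The value $V^i$ of $M^i$ is a $C^1$ map into $C^2$, by Lemma \ref{LPsi}. Hence $\frac{\delta V^i}{\delta\mu}(t,x,\mu,\cdot)$ is continuous in $(t,x,\mu)$ with values in $H^{k_0}\subset C^2$. Let $m=M^i(t,\mu)$ with $\mu\in\cP$. For $s\ge t$ close to $t$, local uniqueness gives $m^s=M^i(s,m_s)$, so $u_s=V^i(s,m_s)$. The flow $m$ is $C^1$ with values in $H^{-k_0}$, by \eqref{FP}. Differentiating at $s=t$ gives \eqref{ME}.

It remains to prove density. Fix $t$ and a measure $\mu$ bounded below by a positive multiple of Lebesgue measure; such measures are dense. Surjectivity is an open condition on bounded operators. So Propositions \ref{Ptrans} and \ref{Pex}(2) provide $\eta_1,\dots,\eta_n\in\mathcal D_0$ and $\varepsilon>0$ with two properties. First, $\mu+\alpha\cdot\eta\in\cP$ for $|\alpha|<\varepsilon$. Second, the map
\[
(\alpha,m)\longmapsto m-\Psi(t,\mu+\alpha\cdot\eta,m),\qquad|\alpha|<\varepsilon,
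\]
has a surjective derivative at each of its zeros. This derivative is Fredholm of index $n$, so the zeros form a separable $C^1$ manifold of dimension $n$. A zero is a critical point of the projection onto $\alpha$ exactly when $\ker(I-K)\ne\{0\}$. By Sard's theorem for $C^1$ maps in equal dimensions, almost every $\alpha$ is a regular value. For such $\alpha$ we have $(t,\mu+\alpha\cdot\eta)\in\mathcal R$.
\end{proof}

\section{The related master equation}

\subsection{Viscosity solutions and the Feynman--Kac formula}

Let $\mathbb H$ be the Hilbert space $\R\times H^{-k_0}\times L^2$, with points $(t,\mu,u)$. For $\Phi\in C^1(\mathbb H)$, we write $\partial_t\Phi$, $\frac{\delta\Phi}{\delta\mu}\in H^{k_0}$ and $\frac{\delta\Phi}{\delta u}\in L^2$ for its partial derivatives.

\begin{definition}\label{Dvisc}
A map $V\in C([0,T]\times\cP;C^2)$ is a viscosity solution of \eqref{ME} if $V(T,\mu)=g(\cdot,\mu)$ and the following holds for every $\Phi\in C^1(\mathbb H)$. Whenever $(t,\mu)\mapsto\Phi(t,\mu,V(t,\mu))$ has a local maximum at a point with $t<T$, then at that point
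\begin{equation}\label{visc}
\partial_t\Phi+\Big\langle\mu,\cL^{t,\mu,V}\frac{\delta\Phi}{\delta\mu}\Big\rangle-\Big\langle F(t,\mu,V),\frac{\delta\Phi}{\delta u}\Big\rangle\le0.
\end{equation}
\end{definition}

\begin{remark}
A classical solution satisfies \eqref{visc}. To see this, follow from $(t,\mu)$ the law of the process with the frozen generator $\cL^{t,\mu,V(t,\mu)}$, and differentiate $\Phi$ at the initial time. For $\Phi=\pm(\langle u,\psi\rangle-\varphi(t,\mu))$, condition \eqref{visc} gives the usual subsolution and supersolution inequalities for \eqref{ME} integrated against $\psi(x)$. We also allow $\Phi$ to be nonlinear in $u$, and the uniqueness proof uses this. We make no claim for the weaker notion that uses only test functions linear in $u$.
\end{remark}

\begin{proposition}\label{Pvisc}
A map $V\in C([0,T]\times\cP;C^2)$ is a viscosity solution if and only if from every $(t,\mu)$ there is an equilibrium with $u_s=V(s,m_s)$ for all $s\in[t,T]$. This requires only Assumption \ref{A1} and $\nu(E)<\infty$.
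\end{proposition}

\begin{proof}
The graph $\Gamma=\{(t,\mu,V(t,\mu))\}$ is a compact subset of $\mathbb H$, homeomorphic to $[0,T]\times\cP$. Define on it the vector field
\[
\mathbf b(t,\mu,u):=\big(1,\ (\cL^{t,\mu,u})^*\mu,\ -F(t,\mu,u)\big).
\]
Its second component is bounded and weakly-$*$ continuous in $(C^2)'$, so it is continuous in $H^{-k_0}$. Thus $\mathbf b:\Gamma\to\mathbb H$ is continuous. Inequality \eqref{visc} says that $D\Phi\cdot\mathbf b\le0$. The equilibria in the statement are the integral curves of $\mathbf b$ in $\Gamma$ that satisfy the terminal condition.

If such a curve starts at a maximum point, differentiating $\Phi$ along it gives \eqref{visc}. This proves sufficiency.

For necessity we use the proximal aiming construction of \cite[Chapter 4]{CLSW}. Let $t<T$, $\zeta_0=(t,\mu,V(t,\mu))$, $L=\max_\Gamma|\mathbf b|$ and $\tau=(T-t)/n$. For $0\le i<n$, choose a point $\gamma_i\in\Gamma$ nearest to $\zeta_i$, and put
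\[
\zeta_{i+1}=\zeta_i+\tau\,\mathbf b(\gamma_i).
\]
Suppose that the time coordinate of $\gamma_i$ is less than $T$. Then \eqref{visc}, with $\Phi=-\frac12|\cdot-\zeta_i|^2$, gives $(\zeta_i-\gamma_i)\cdot\mathbf b(\gamma_i)\le0$. Hence
\[
\operatorname{dist}(\zeta_{i+1},\Gamma)^2\le|\zeta_{i+1}-\gamma_i|^2\le\operatorname{dist}(\zeta_i,\Gamma)^2+\tau^2L^2.
\]
The time coordinate of $\zeta_i$ is $t+i\tau$. By induction, $\operatorname{dist}(\zeta_i,\Gamma)^2\le i\tau^2L^2\le T\tau L^2$ as long as $t+i\tau<T-L\sqrt{T\tau}$.

The interpolating polygons are $L$-Lipschitz and lie in the compact set $\zeta_0+[0,T]\,\overline{\operatorname{co}}\,\mathbf b(\Gamma)$. As $n\to\infty$, a subsequence converges uniformly to a curve $\zeta$ in $\Gamma$. By continuity of $\mathbf b$ and dominated convergence, $\dot\zeta=\mathbf b(\zeta)$. Write $\zeta(s)=(s,m_s,u_s)$. Since $V(T,\mu)=g(\cdot,\mu)$, the pair $(u,m)$ is the required equilibrium.
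\end{proof}

\begin{theorem}\label{Tmain}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $T>0$ be arbitrary. The following are equivalent.
\begin{itemize}
\item[(i)] The master equation \eqref{ME} has a viscosity solution in the sense of Definition \ref{Dvisc}.
\item[(ii)] There is a continuous selection on $[0,T]\times\cP$.
\item[(iii)] There is exactly one equilibrium from every $(t,\mu)\in[0,T]\times\cP$.
\item[(iv)] The MV-FBSDE \eqref{FB} has exactly one solution for every $(t,\xi)$.
\end{itemize}
In that case the viscosity solution is unique, it is given by
\[
V(t,x,\mu)=Y_t^{t,x,\mu},
\]
and it is classical on the open dense set $\mathcal R$ of Theorem \ref{Tgeneric}.
\end{theorem}

\begin{proof}
A viscosity solution is a continuous selection by Proposition \ref{Pvisc}, so (i) implies (ii). Corollary \ref{Cshock}, with $\Sigma=\emptyset$, shows that (ii) implies (iii). Statements (iii) and (iv) are equivalent by Proposition \ref{Pex}(3).

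Assume (iii), and let $V(t,\mu)$ be the value of the unique equilibrium. By Proposition \ref{Pex}(2), $V$ is continuous into $C^2$, including at $t=T$. Restrictions of equilibria are equilibria, so $u_s=V(s,m_s)$ along each of them. Proposition \ref{Pvisc} gives (i).

Under (iii) there is only one selection, and hence only one viscosity solution. The formula follows from Proposition \ref{Pex}(3). The last assertion is Theorem \ref{Tgeneric} with $j=1$.
\end{proof}

\begin{remark}
The theorem applies on every interval $[t_0,T]$, so it identifies the lifespan of the continuous solution. Let $t^*$ be the infimum of those $t_0\in[0,T]$ for which the equilibrium is unique from every point of $[t_0,T]\times\cP$. Then $t^*<T$, and there is a unique viscosity solution on $[t_0,T]$ for each $t_0>t^*$. For $t_0<t^*$ there is none, and every selection on $[t_0,T]\times\cP$ is discontinuous.
\end{remark}

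\subsection{Examples}

The examples use the dependence of the coefficients on the value that \eqref{ME} allows. In each of them $d=1$, $f=0$, and $g$ is independent of $x$. Along an equilibrium, $u$ is then a constant $y$. Coefficients are specified on the relevant range, and are extended to smooth bounded functions. We write $\int e^{ix}\mu(dx)=re^{i\vartheta}$ with $0\le r\le1$.

\begin{example}[The solution can outlive the Lipschitz solution]
Let $\sigma>0$ be constant, let $h=\theta$, and let $\nu$ be a finite symmetric measure on $[-\pi,\pi]$. Put
\[
\kappa=\frac{\sigma^2}2+\int(1-\cos\theta)\nu(d\theta),\qquad b=y,\qquad g(\mu)=e\kappa\int\sin x\,\mu(dx).
\]
Both assumptions hold. With $\tau=T-t$, the equilibria correspond to the roots of
\[
y=\kappa e^{1-\kappa\tau}\,r\sin(\vartheta+\tau y).
\]
Since $\kappa\tau e^{1-\kappa\tau}\le1$, the left-hand side minus the right-hand side is strictly increasing in $y$. By Theorem \ref{Tmain}, there is a unique viscosity solution for every $T$.

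Now let $T>1/\kappa$, $\tau=1/\kappa$ and $\mu=\delta_\vartheta$. Then $w=\vartheta+\tau y$ solves $w-\sin w=\vartheta$, so
\[
V(T-1/\kappa,x,\delta_\vartheta)\sim\kappa(6\vartheta)^{1/3}\qquad\text{as }\vartheta\to0.
\]
At that time $V$ is not Lipschitz for any Wasserstein distance. Nevertheless it continues uniquely to all earlier times.
\end{example}

\begin{example}[Ellipticity cannot be dropped]
Let $T=2$ and $b=h=0$. For $|y|\le2$, let
\[
\sigma(t,y)=\beta_1(t)y+\beta_2(t)\sqrt{3+y},\qquad\beta_1\in C_c^\infty(0,1),\quad\beta_2\in C_c^\infty(1,2).
\]
Put $B_j(t)=\frac12\int_t^2\beta_j^2$, and normalize so that $B_1(0)=\frac12$ and $B_2(0)=1$. Choose a smooth function $G$, constant near $\pm\infty$, with $G(0)=0$ and $|G|\le2$. Require $0\le G'\le(1+3G^2)^{-1}$, with equality on the right where $|G|\le1$. Thus $G(w)+G(w)^3=w$ where $|G(w)|\le1$.

Let $q(\mu)=-\log\int\cos x\,\mu(dx)\in[0,\infty]$, with $q=\infty$ if the integral is not positive. Set $g=G(q-3)$. All our hypotheses hold except ellipticity. If $q=\infty$, the only equilibrium value is $G(\infty)$. Otherwise the equilibrium values are $y=G(w)$, where
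\[
q=Q_t(w):=w+3-B_1(t)G(w)^2-B_2(t)\big(3+G(w)\big).
\]
If $B_1(t)=0$, then $Q_t$ is strictly increasing. If $B_1(t)>0$, then $B_2(t)=1$. In that case $Q_t=y^2(y-B_1(t))$ for $|y|\le1$, and $Q_t'>0$ for $|y|\ge1$. So the equilibrium is unique except when $\mu=\delta_0$ and $B_1(t)>0$, where $y=0$ and $y=B_1(t)$ both occur.

Select the largest root. For $t\le1$, this amounts to inverting $Q_t$ on $\{G\ge B_1(t)\}$, where it increases strictly from $0$. The selection is therefore continuous. It is positive whenever $B_1(t)>0$, so the restriction of a selected equilibrium is again selected. By Proposition \ref{Pvisc}, it is a viscosity solution. Thus (i) and (ii) of Theorem \ref{Tmain} hold, while (iii) fails.
\end{example}

\begin{example}[Common jumps can destroy uniqueness]
Let $T=2$, $\sigma=\sqrt2$, $h=0$ and $b=\beta(t)y$, where $0\le\beta\in C_c^\infty(1,2)$ has integral one. Put $g=\chi_0(r)G(\vartheta)$. Here $\chi_0$ is smooth with values in $[0,1]$, vanishes near $0$, and equals $1$ for $r\ge1/100$. The function $G$ is smooth and $2\pi$-periodic, and vanishes for $1\le|\vartheta|\le\pi$. It satisfies $G+G^3=\vartheta$ near $0$, and $G'<1$ outside $2\pi\mathbb Z$.

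The equilibrium equation
\[
y=\chi_0(re^{t-2})\,G\Big(\vartheta+y\int_t^2\beta\Big)
\]
has a unique root $V^0(t,\mu)$, which is continuous. It vanishes for $1\le|\vartheta|\le\pi$. For some $\varepsilon\in(0,1)$, it equals $\vartheta^{1/3}$ when $t\le1$, $r\ge1/4$ and $|\vartheta|\le\varepsilon$.

Now add a common jump that rotates the whole population by the angle $V-\vartheta$. Let its intensity $\chi(t,r,\vartheta)\ge0$ be smooth, small and not identically zero, with compact support in $\{0<t<1,\ 1/4<r<1,\ |\vartheta-\pi|<1\}$. For $V$ independent of $x$, this adds to $F$ in \eqref{ME} and \eqref{visc} the term
\[
\chi\,\big[V(t,R_{V(t,\mu)-\vartheta}\,\mu)-V(t,\mu)\big],
\]
where $R$ denotes rotation. For $c\ge0$, define
\[
A(t,\mu)=\int_t^2\chi(s,re^{t-s},\vartheta)ds,\qquad w_c=\Big(1-e^{-\frac23(A-c)^+}\Big)^{3/2}.
\]
We take $\chi$ small enough that $w_c\le\varepsilon$. We claim that $V^0+w_c$ is a viscosity solution for every $c$.

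If $t\ge1$ or the phase is at distance at least $1$ from $\pi$, then $\chi$ and $w_c$ vanish along the whole equilibrium of $V^0$. In the remaining region, the characteristic is the heat flow, the phase is constant, and $V^0=0$. A common jump leads to the phase $w_c$, where the value is $w_c^{1/3}$. The equation along the characteristic is therefore
\[
\frac{d}{ds}w_c+\chi\,(w_c^{1/3}-w_c)=0.
\]
It holds because $dA/ds=-\chi$ and $dw_c/dA=w_c^{1/3}-w_c$. The chain rule argument of Proposition \ref{Pvisc} proves the claim. The solutions with $0\le c<\max A$ are distinct. So the equation with this common jump has a continuum of continuous viscosity solutions, although its data are smooth and its idiosyncratic diffusion is uniformly elliptic.
\end{example}

\end{document}
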